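# Oracle estimation of latent factor paths from high-frequency observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when a latent factor path can be estimated from a high-frequency panel as precisely as if the loadings were known. We observe $N$ assets without noise at $M$ equidistant times, and the number of factors is known. The factors have a nondegenerate diffusive part. The residuals have zero covariation with the factors and satisfy dimension-free bounds on their drift, spot covariance and jump moments. No independence or restriction on jump activity is imposed. Let $\theta\to\infty$ be the smallest eigenvalue of the Gram matrix of the loadings. At each date, a sequential instrumental variable estimator is first-order equivalent, up to rotation, to the regression on the true loadings if

$$\theta\gg(1+N/M)\log\big(\mathrm e+\min\{N/M,\;M^2/N\}\big).$$

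If this condition fails, no estimator has this property throughout the model class. For pervasive factors the equivalence is uniform in time and holds for all $N,M\to\infty$. Under variance convergence and a Lindeberg condition for martingale residuals, it yields a functional stable central limit theorem at rate $\sqrt N$.

**Keywords:** High-frequency data, Latent factor model, Weak factors, Semimartingales, Minimax lower bound

**JEL classification:** C14, C38, C55, C58

## 1 Introduction

With known loadings, a factor path can be recovered by a cross-sectional regression whose precision does not depend on how often prices are sampled. It is natural to ask whether unknown loadings cost anything to first order. The question matters most on short horizons, where thousands of assets are observed a few dozen times.

Pelger (2015, 2019) developed the inferential theory of principal components for large panels of Itô semimartingales; theorem numbers below refer to the 2015 version. For pervasive factors that are independent of the residuals, his Theorem 1 estimates the factor at a fixed date with error $O_p(\min(N,M)^{-1/2})$. His Theorem 4 gives a mixed-normal limit at rate $\sqrt N$ if $N/M\to0$. Under additional dependence conditions, $\sqrt N/M\to0$ suffices.

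This paper strengthens these results in three ways, using a different estimator.

1. Under his basic Assumption 1 alone, the error is $O_p(N^{-1/2})$, uniformly over the observation times and for all $N,M\to\infty$. Adding his Lindeberg-type Assumption 4 gives a functional limit theorem. Principal components can miss this rate when $N\gg M^2$.
2. The estimator matches the known-loadings regression at each date also for weak factors, down to the threshold in the abstract. The residual covariance may depend on the past in any way that respects the bounds in Assumption 1 below.
3. The threshold is necessary in this model class, including its logarithm.

Other high-frequency work on large factor models, such as Aït-Sahalia and Xiu (2017) and Kong (2018), assumes pervasive factors. The closest paper on weak factors is Koike (2023). He allows infinite activity jumps and estimates the number of factors, but gives no distribution theory for their paths.

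In discrete time the target is the factor in a single period, whereas ours is a sum of many increments. Bai (2003) treats pervasive factors, and Bai and Ng (2023) obtain normality when $\theta\gg\sqrt N$, under further rate conditions. With independent errors, Choi and Yuan (2024) require $\theta\gg(1+N/M)^2$. Fan, Yan and Zheng (2024) obtain this condition up to logarithms for cross-sectionally dependent, serially independent sub-Gaussian errors. Agterberg, Lubberts and Priebe (2022) and Lyu and Yuan (2026) reduce the bias of principal components when the errors are linear in independent sub-Gaussian variables. Zhu (2019) gives lower bounds for entries of the common component. The methods that go below $\sqrt N$ rely on independence or specific weak dependence, which general martingale residuals do not have.

Several ingredients are borrowed. Using loadings from one subsample as instruments for loadings from another appears in Jegadeesh et al. (2019) and Anatolyev and Mikusheva (2022). Power iteration on fresh blocks is studied by Mitliagkas, Caramanis and Jain (2013) and Hardt and Price (2014). The analysis of the starting value uses Gaussian smoothing as in Audibert and Catoni (2011) and Oliveira (2016), and a first-order condition familiar from Kiefer and Wolfowitz (1960).

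Sections 2 and 3 present the model and the estimator. Section 4 contains the main theorem, Section 5 the limit distribution and Section 6 the lower bound. Section 7 concludes, and the proofs follow in the appendices.

## 2 Model Setup

On a filtered probability space let

$$X(t)=\Lambda F(t)+e(t),\qquad t\in[0,1],$$

with all processes starting at zero. The $N\times K$ matrix $\Lambda$ is deterministic, and $K$ is fixed and known. We observe $X$ at $t_j=j/M$. The model may depend on $(N,M)$, and limits are taken along any sequence with $N,M\to\infty$.

Write $X_j=X(t_j)-X(t_{j-1})$. For an index set $I$, the matrix $X_I$ has rows $X_j^\top$, $j\in I$. The same notation applies to other processes. We use $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\sigma_K$ for the $K$th singular value.

The *factor strength* is a sequence $\theta\asymp\lambda_{\min}(\Lambda^\top\Lambda)$. The other eigenvalues may be of larger order. Pervasive factors have $\theta\asymp N$. Define

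$$\kappa=\frac{N}{M\theta},\qquad \zeta=\frac1\theta+\kappa,\qquad \ell=\log\Big(\mathrm e+\min\Big\{\frac NM,\frac{M^2}N\Big\}\Big),\qquad \theta^*=\Big(1+\frac NM\Big)\ell .$$

Our benchmark is the infeasible *oracle*

$$F^*(t)=(\Lambda^\top\Lambda)^{-1}\Lambda^\top X(t).$$

## 3 Estimation Approach

Choose an integer $L\ge3$. Put $h=2^{-L}$ and $n_m=\lfloor 2^mhM\rfloor$, and form the blocks

$$I_0=\{1,\dots,n_0\},\qquad I_m=\{n_{m-1}+1,\dots,n_m\},\quad m=1,\dots,L.$$

**Pilot.** Let $d=\lfloor n_0/(K+2)\rfloor$. Take consecutive subblocks $J_1,J_2,J_3$ of $I_0$ of sizes $d,Kd,d$, and let $V$ be the span of $\{X_j:j\in J_1\}$. Split $J_2$ into $d$ consecutive groups $g$ of size $K$. Let $\hat A$ be a measurable maximizer of the concave function

$$\sum_g\log\det\big(I_K+MX_gAX_g^\top\big)$$

over the set $\mathcal A$ of positive semidefinite matrices with range in $V$ and trace at most one. Set $W_0=\hat A^{1/2}O$, where $O$ contains the $K$ leading right singular vectors of $X_{J_3}\hat A^{1/2}$.

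**Loadings.** Compute $W_m=X_{I_m}^\top X_{I_m}W_{m-1}$ for $1\le m\le L-1$, and set

$$\hat P=X_{I_L}W_{L-1},\qquad \hat\Lambda=X_{I_L}^\top\hat P(\hat P^\top\hat P)^{-1/2}.$$

**Factors.** For $j\in I_m$ with $m\ge2$, take $k=m-1$ in

$$\hat F_j=(W_k^\top\hat\Lambda)^{-1}W_k^\top X_j. \tag{1}$$

For $j\le n_1$, *version A* uses (1) with $k=L-1$, and *version B* sets $\hat F_j=0$. Finally $\hat F(t)=\sum_{j\le Mt}\hat F_j$. Any quantity involving a nonexistent inverse is set to zero.

After the first two blocks, the instruments in (1) depend only on the past. The common regressor $\hat\Lambda$ gives all blocks the same rotation.

**Default tuning.** Let $\omega=(\zeta+1/M)^{1/4}$, and take the smallest $L\ge3$ with

$$h\le\omega\min\{1,\max\{1/\theta,\ \theta^2/N\}\}. \tag{2}$$

Use version A if $\theta^3>N$ and version B otherwise. Appendix E shows that $\theta$ can be replaced by an estimate.

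For pervasive factors there is a *simple estimator* without tuning. It uses $L=3$ and version A, and its pilot $W_0$ consists of the $K$ leading right singular vectors of $X_{I_0}$.

## 4 Consistency Results

### 4.1 Assumptions on Stochastic Processes

**Assumption 1. Approximate factor structure.** *There is a constant $C_0$, independent of $N$ and $M$, such that:*

1. *$F(t)=\int_0^tb_F\,ds+\tilde F(t)$, where $\|b_F\|\le C_0$ and $\tilde F$ is a square integrable martingale with $d\langle\tilde F\rangle\preceq C_0I_K\,dt$. Its continuous part satisfies $d\langle\tilde F^c\rangle\succeq C_0^{-1}I_K\,dt$.*
2. *$e(t)=\int_0^tb_e\,ds+\tilde e(t)$, where $\int_0^1\|b_e\|^2ds\le C_0$ and $\tilde e$ is a square integrable martingale with $d\langle\tilde e\rangle=G(t)\,dt$ and $\|G(t)\|\le C_0$.*
3. *For $s<t$, $\ \mathbb E\big[\sum_{s<u\le t}\|\Delta e(u)\|^2\Delta e(u)\Delta e(u)^\top\mid\mathcal F_s\big]\preceq C_0(t-s)I_N$.*
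4. *$[F,e]=0$.*

Given condition 2, condition 3 holds if $\|\Delta e\|$ is bounded. It also holds for independent Lévy martingales with uniformly bounded fourth moments.

We say that Assumption 1 holds *locally* if, for every $\epsilon>0$, the pair $(F,e)$ agrees on $[0,1]$ with probability at least $1-\epsilon$ with a pair satisfying it for some $C_0(\epsilon)$. The probability space may be extended for this purpose.

**Lemma 1. Sufficient conditions.** *Let $F$ be a fixed Itô semimartingale with locally bounded coefficients, as in Definition 1 of Pelger (2015). Suppose its spot covariance is càdlàg and positive definite, as are its left limits. Let $e$ be a square integrable Itô martingale, independent of $F$, with $\|G(t)\|\le C$ and $\|[e,e]_1\|=O_p(1)$. Then Assumption 1 holds locally.*

These hypotheses are part of Pelger's Assumption 1. His distinct eigenvalue condition and his Assumptions 2 and 5 are not used in this paper.

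### 4.2 Consistency at the Oracle Rate

**Theorem 1. Oracle equivalence.** *Suppose Assumption 1 holds locally and $\theta/\theta^*\to\infty$. Use the default tuning, and let $H=F_{I_L}^\top\hat P(\hat P^\top\hat P)^{-1/2}$. Then $H$ and $H^{-1}$ are $O_p(1)$, and:*

1. *For every deterministic sequence of observation times $t$,*
$$\sqrt\theta\,\big(H\hat F(t)-F^*(t)\big)\xrightarrow{p}0.$$
2. *If in addition $N=O(M^2/\log^4M)$ or $\kappa=O(1/\log^2M)$, then*
$$\sqrt\theta\max_{j\le M}\|H\hat F(t_j)-F^*(t_j)\|\xrightarrow{p}0.$$
3. *For each $i$, $\hat\Lambda_i-H^\top\Lambda_i=O_p(\min(\theta,M)^{-1/2})$. Moreover $\sum_j\|H\hat F_j-F_j\|^2\xrightarrow{p}0$.*

*If $\theta\asymp N$, all these rate conditions hold for every sequence $N,M\to\infty$, and the conclusions also hold for the simple estimator.*

Doob's inequality gives $\sup_t\|F^*(t)-F(t)\|=O_p(\theta^{-1/2})$. For pervasive factors we therefore have

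$$\max_{j\le M}\|\hat F(t_j)-H^{-1}F(t_j)\|=O_p(N^{-1/2}),$$

however slowly $M$ grows. By part 3 and the Cauchy–Schwarz inequality, $H\hat F$ can also replace $F$ in realized covariations. This does not need the condition $\sqrt M/N\to0$ of Pelger's Theorem 1.

For $N\asymp M^a$ the strength condition reads as follows.

| Shape of the panel | Condition |
|---|---|
| $0<a\le1$ | $\theta\to\infty$ |
| $1<a<2$ | $\theta\gg(N/M)\log M$ |
| $a\ge2$ | $\theta\gg N/M$ |

## 5 Asymptotic Distribution

**Assumption 2. Limit of the weighted residuals.** *The filtered space and the residuals $e_1,e_2,\dots$ do not depend on $(N,M)$. The residuals are square integrable martingales with $\|G(t)\|\le C$. Further, $\Lambda^\top\Lambda/\theta\to\Sigma_\Lambda$, and $\Lambda_i/\sqrt\theta\to0$ for each fixed $i$. The martingale $Z_N=\Lambda^\top e/\sqrt\theta$, with jump compensator $\nu_N$, satisfies*

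$$\langle Z_N\rangle_t\xrightarrow{p}\Phi_t,\qquad \int_0^1\!\!\int_{\|x\|>\epsilon}\|x\|^2\nu_N(ds,dx)\xrightarrow{p}0\qquad\text{for all }t\text{ and }\epsilon>0.$$

In Pelger's model this follows from his Assumption 4.

**Theorem 2. Asymptotic distribution of the factor path.** *Under Assumption 2 and the hypotheses of Theorem 1, for each $t$,*

$$\sqrt\theta\,\big(H\hat F(t)-F(\lfloor Mt\rfloor/M)\big)\xrightarrow{L-s}\Sigma_\Lambda^{-1}Z(t).$$

*The convergence is stable in law. Conditionally on the original $\sigma$-field, $Z$ is a continuous centered Gaussian martingale with covariance $\Phi$. Under the extra condition in part 2 of Theorem 1, and in particular for pervasive factors, the convergence holds for the processes in the Skorokhod topology.*

The change of estimator is needed. The next example reflects the bias under time-varying residual variance that Bai (2003) found in short panels.

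**Proposition 1. Principal components can miss the oracle rate.** *Let $K=1$ and $\Lambda_i=1$. Let $de_i=\sigma(t)\,d\varepsilon_i$, where $F,\varepsilon_1,\varepsilon_2,\dots$ are independent Brownian motions, $\sigma^2=1$ on $[0,\frac12]$ and $\sigma^2=2$ afterwards. If $M$ is even and $N/M^2\to\infty$, the principal component estimator $\check F$ satisfies*

$$\sqrt N\inf_{H\in\mathbb R}\max_{t\in\{1/2,1\}}|H\check F(t)-F(t)|\xrightarrow{p}\infty.$$

## 6 Necessity of the Strength Condition

Let $\mathcal P$ be the class of continuous one-factor models that satisfy Assumption 1 with constant $C_0$ and have $\theta/2\le\|\Lambda\|^2\le2\theta$. Put $t_\circ=\lfloor M/2\rfloor/M$.

**Theorem 3. Lower bound.** *Let $N,M,\theta\to\infty$, and let $C_0$ exceed a sufficiently large absolute constant. There is an absolute constant $c>0$ with the following properties.*

1. *If $\theta=O(\theta^*)$, there is $r_0>0$ such that every estimator $\check F$ satisfies*
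$$\liminf\ \sup_{\mathbb P\in\mathcal P}\mathbb P\Big(\sqrt\theta\inf_{H\in\mathbb R}\max_{t\in\{t_\circ,1\}}|H\check F(t)-F^*(t)|>r_0\Big)\ge c.$$
2. *If $\theta=o(\theta^*)$, this holds for every $r_0$, and also with $F$ in place of $F^*$.*

Theorem 1 applies along every sequence of models in $\mathcal P$. Hence oracle equivalence is attainable uniformly over $\mathcal P$ if and only if $\theta/\theta^*\to\infty$.

The logarithm comes from residual covariances that react to past returns. In the construction, the covariance after each dyadic block hides the component of $\Lambda$ along that block's cumulative return. We do not claim that the logarithm is needed for residuals with independent increments.

## 7 Conclusion

Under Assumption 1, unknown loadings have no first-order cost for the factor at a given date exactly when $\theta\gg\theta^*$. For pervasive factors this holds for the whole path, with no relation between $N$ and $M$.

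Uniformity in time remains open when both extra conditions in part 2 of Theorem 1 fail. We have not treated the limit distribution of the loadings, the estimation of $\Phi$, or microstructure noise.

## A Structure of Appendix

Appendix B covers localization and tuning, and Appendix C gives moment bounds. Appendix D analyzes the pilot. Appendices E, F and G prove the results of Sections 4, 5 and 6.

In Appendices C to E we may assume that Assumption 1 holds globally and that $\theta=\lambda_{\min}(\Lambda^\top\Lambda)$. Constants $c,C$ there depend only on $C_0$ and $K$. We write

$$\Lambda=UD,\qquad D=(\Lambda^\top\Lambda)^{1/2},$$

so that $U^\top U=I_K$ and $\|D^{-1}\|=\theta^{-1/2}$. Conditional moment bounds are turned into $O_p$ bounds by the conditional Markov inequality.

## B Localization and Tuning

**Proof of Lemma 1.** For $F$ we use the standard localization (Jacod and Protter, 2012, Section 4.4.1). Delete the jumps larger than $R$. Stop when a coefficient bound fails or the spot covariance has an eigenvalue below $1/R$, and continue with an independent Brownian motion.

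Let $\nu_t(dx)\,dt$ compensate the jumps of $e$, and put $k_t=\nu_t(\|x\|>R)$. Let $\tilde e$ be $e$ minus the compensated sum of its jumps of norm above $R$. Then $d\langle\tilde e\rangle\preceq G\,dt$ and $\|\Delta\tilde e\|\le R$. Define

$$b_e(t)=-\mathbb 1\Big\{\int_0^tk_s\,ds\le R\Big\}\int_{\|x\|>R}x\,\nu_t(dx).$$

Cauchy–Schwarz in each direction gives $\|b_e(t)\|^2\le Ck_t$, so $\int_0^1\|b_e\|^2dt\le CR$.

The process $\tilde e+\int b_e\,dt$ equals $e$ outside two events. The first is that a jump exceeds $R$, which implies $\|[e,e]_1\|>R^2$. The second is that no jump exceeds $R$ but $\int_0^1k_t\,dt>R$. It has probability at most $1/R$, because the integral of $k$ up to the first large jump has mean at most one.

Finally, independent Itô semimartingales have orthogonal continuous parts and no common jumps. Our modifications preserve both properties. ∎

Call a tuning *admissible* if

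$$Mh\to\infty,\qquad \theta h/\zeta\to\infty,\qquad \zeta L\to0, \tag{3}$$

$$Nh/\theta^2\to0\ \text{ in version A},\qquad \theta h\to0\ \text{ in version B}. \tag{4}$$

Uniformity in time will additionally require

$$\kappa h\log^2M\to0\ \text{ in version A}. \tag{5}$$

**Lemma B.1. Admissibility.** *If $\theta/\theta^*\to\infty$, the default tuning is admissible. It satisfies (5) under either condition in part 2 of Theorem 1. If $\theta\asymp N$, then $\theta/\theta^*\to\infty$, and $L=3$ with version A satisfies (3)–(5).*

*Proof.* We have $\zeta\ell=\theta^*/\theta\to0$. Hence $\omega\to0$, and eventually $\theta\ge1+N/M$. It follows that

$$\max\{1/\theta,\theta^2/N\}\ge\sqrt{\theta/N}\ge M^{-1/2}.$$

Therefore $Mh\gtrsim M^{1/4}$, and also $\theta h/\zeta\gtrsim\omega/\zeta\to\infty$. Since $\theta=(1+N/M)/\zeta$ and $N/\theta^2\le M^2/N$, rule (2) gives $L\lesssim\ell+\log(1/\zeta)$. This proves (3).

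In both versions the quantity in (4) is $O(\omega)$. In version A,

$$\kappa h\lesssim\omega\min\{\kappa,\theta/M\}\le\omega\min\{\kappa,\sqrt N/M\},$$

which gives (5).

If $\theta\asymp N$, then $\kappa\asymp1/M$, $\zeta\asymp1/\min(N,M)$ and $\ell\le\log(\mathrm e+\min(N,M))$. The last claims follow. ∎

## C Some Intermediate Results

Let $I$ be a set of consecutive indices covering a time interval $(s,t]$ of length $\eta$. Write $\mathbb E_I$ and $\mathbb P_I$ for conditioning on $\mathcal F_s$, and $[\cdot,\cdot]_I$ for covariation over $(s,t]$.

**Lemma C.1. Moment bounds.** *Let $Y$ and $Y'$ be processes of the form $u^\top F+v^\top e$, with $\mathcal F_s$-measurable $u,v$ of norm at most one. Then:*

*(a) The variables $\sup_{s\le r\le t}|Y(r)-Y(s)|^2$, $[Y,Y]_I$ and $\sum_{j\in I}Y_j^2$ have conditional means at most $C\eta$.*

*(b) $\mathbb E_I\big(\sum_{j\in I}Y_jY_j'-[Y,Y']_I\big)^2\le C\eta/M$.*

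*(c) $\mathbb E_I\|[e,e]_Iv\|^2\le C\eta$.*

*Proof.* The martingale part of $Y$ has predictable variation at most $C\,dr$, and its drift is bounded in $L^2[0,1]$. Doob's inequality and Cauchy–Schwarz give (a).

For (b), put $\bar Y(r)=Y(r-)-Y(t_{j-1})$ on $(t_{j-1},t_j]$. By integration by parts, the difference equals $\int_s^t\bar Y\,dY'+\int_s^t\bar Y'\,dY$. Apply the isometry to the martingale part of $Y'$ and Cauchy–Schwarz to its drift. The first integral then has conditional second moment at most $C\int_s^t\mathbb E_I\bar Y^2dr\le C\eta/M$. The second is symmetric.

For (c), $([e,e]-\langle\tilde e\rangle)v$ is a finite variation martingale with jumps $\Delta e\,\Delta e^\top v$. By condition 3, its increment over $(s,t]$ has conditional second moment at most $C_0\eta$. Also $\|\int_s^tGv\,dr\|\le C_0\eta$. ∎

**Lemma C.2. One regression step.** *Let $Q$ be an $\mathcal F_s$-measurable $N\times K$ matrix with $\|Q\|\le1$. Define*

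$$P=F_I+e_IQ,\qquad S=F_I^\top P,\qquad R=e_I^\top P-[e,e]_IQ.$$

*Let $\mathcal E=\{\sigma_K(S)\ge\eta/(2C_0)\}$ and $E=e_I^\top PS^{-1}\mathbb 1_{\mathcal E}$. Then $X_I^\top P=(\Lambda+E)S$ on $\mathcal E$, and $\mathbb P_I(\mathcal E^c)\le C/(M\eta)$. For every $\mathcal F_s$-measurable $v$,*

$$\mathbb E_I\|R^\top v\|^2\le C\eta\|v\|^2/M, \tag{6}$$

$$\mathbb E_I\|E\|^2\le C(\|Q\|^2+N/M)/\eta, \tag{7}$$

$$\mathbb E_I\|E^\top v\|\le C\|v\|\big(\|Q\|+(M\eta)^{-1/2}\big). \tag{8}$$

*Proof.* The identity follows from $X_I=F_I\Lambda^\top+e_I$. Since $[F,e]=0$, Lemma C.1(b) gives (6) and $\mathbb E_I\|S-[F,F]_I\|^2\le C\eta/M$. As $[F,F]_I\succeq C_0^{-1}\eta I_K$, Chebyshev's inequality bounds $\mathbb P_I(\mathcal E^c)$.

On $\mathcal E$ we have $E=([e,e]_IQ+R)S^{-1}$ with $\|S^{-1}\|\le C/\eta$. For (7), use Lemma C.1(c) and sum (6) over a basis of $\mathbb R^N$. For (8), each column $q$ of $Q$ satisfies

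$$|q^\top[e,e]_Iv|\le(q^\top[e,e]_Iq)^{1/2}(v^\top[e,e]_Iv)^{1/2}.$$

By Lemma C.1(a), the right side has conditional mean at most $C\eta\|Q\|\|v\|$. Combine this with (6). ∎

## D The Pilot Estimator

**Proposition D.1.** *Under (3), $\|W_0\|\le1$ and $\sigma_K(\Lambda^\top W_0)\xrightarrow{p}\infty$. The same holds for the simple estimator if $\theta\asymp N$.*

*Proof.* The norm bound is immediate. By (3), $d\asymp Mh\to\infty$, $\theta\to\infty$ and $\theta^2d/N\to\infty$. Let $\Pi$ be the orthogonal projection on $V$.

**Step 1: $\sigma_K(\Pi\Lambda)\xrightarrow{p}\infty$.** Apply Lemma C.2 on $J_1$ with $Q=0$. With probability tending to one, the columns of $\Lambda+E$ lie in $V$. Moreover $\|E\|=O_p(\sqrt{N/d})$ and $\|U^\top E\|=o_p(1)$.

For a unit vector $x$, project $\Lambda x$ on $(\Lambda+E)x$. With probability tending to one, for all such $x$,

$$\|\Pi\Lambda x\|\ge\frac{\|\Lambda x\|^2-\|\Lambda x\|\|U^\top E\|}{\|\Lambda x\|+\|E\|}\ge\frac14\min\Big\{\sqrt\theta,\frac{\theta}{\|E\|}\Big\}.$$

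The right side diverges in probability.

**Step 2: Many groups have well-conditioned factor increments.** Condition on $\mathcal F_{t_{j-1}}$ and fix a unit vector $x$. Put $Y(r)=x^\top(\tilde F(t_{j-1}+r)-\tilde F(t_{j-1}))$ and $\phi(y)=(M^{-1}+y^2)^{1/2}$. The function $\phi$ is convex with $|\phi'|\le1$, so the jump terms in Itô's formula are nonnegative. Hence

$$\mathbb E|Y(1/M)|\ge\mathbb E\phi(Y(1/M))-\phi(0)\ge\frac1{2C_0}\int_0^{1/M}\mathbb E\phi''(Y(r))\,dr\ge\frac c{\sqrt M}.$$

The last step is Jensen's inequality, since $\phi''(y)=M^{-1}(M^{-1}+y^2)^{-3/2}$ is convex and decreasing in $y^2$, and $\mathbb EY(r)^2\le C_0/M$.

The drift of $F_j$ is $O(1/M)$. By the Paley–Zygmund and Markov inequalities, the event

$$\{|x^\top F_j|\ge c/\sqrt M,\ \|F_j\|\le C/\sqrt M\}$$

has conditional probability bounded below for large $M$.

Within a group, choose $x$ orthogonal to the preceding rows of $F_g$. If all $K$ events occur, then $|\det F_g|\ge cM^{-K/2}$ and $\|F_g\|\le C/\sqrt M$. Thus $\sigma_K(F_g)\ge c/\sqrt M$, and we call such a group *regular*. By Chebyshev's inequality for martingales, there is a constant $p>0$ such that at least $pd$ groups are regular with probability tending to one.

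**Step 3: A uniform bound on the residuals.** Condition on $\mathcal F_{t_d}$. Choose $C_1$ such that $M\|e_g\gamma\|^2$ has mean at most $C_1\|\gamma\|^2$ given the past of group $g$. Define

$$\Xi(\gamma)=\prod_g\big(1+M\|e_g\gamma\|^2/(4C_1)\big).$$

Successive conditioning gives $\mathbb E\,\Xi(\gamma)\le\exp(d\|\gamma\|^2/4)$. Let $\pi=N(0,\Pi/d)$. Since $\dim V\le d$, we have $\mathbb E\int\Xi\,d\pi\le2^{d/2}$. So $\log\int\Xi\,d\pi\le d$ with probability tending to one.

For $A\in\mathcal A$, the law $\pi_A=N(0,A+\Pi/d)$ has Kullback–Leibler divergence $\mathrm{KL}(\pi_A\|\pi)\le d\operatorname{tr}(A)/2\le d/2$. By Jensen's inequality,

$$\int\log\Xi\,d\pi_A\le \mathrm{KL}(\pi_A\|\pi)+\log\int\Xi\,d\pi\le3d/2.$$

A nonnegative quadratic form $q$ in a centered Gaussian vector has $\mathbb Eq^2\le3(\mathbb Eq)^2$. By Paley–Zygmund, it is at least half its mean with probability at least $1/12$. Hence, simultaneously for all $A\in\mathcal A$,

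$$\sum_g\log\big(1+M\operatorname{tr}(e_gAe_g^\top)/(8C_1)\big)\le18d. \tag{9}$$

**Step 4: $\sigma_K(\hat A^{1/2}\Lambda)\xrightarrow{p}\infty$.** Work on the events of Steps 1 to 3. Fix a unit vector $x$, and put $w=\Pi\Lambda x/\|\Pi\Lambda x\|$ and $\Gamma_g=I_K+MX_g\hat AX_g^\top$. The derivative of the criterion at $\hat A$ in the direction $ww^\top-\hat A$ is nonpositive, so

$$\sum_gM(X_gw)^\top\Gamma_g^{-1}X_gw\le\sum_g\operatorname{tr}(I_K-\Gamma_g^{-1})\le Kd.$$

Add this to (9) for $A=\hat A$ and for $A=ww^\top$. All summands are nonnegative. Therefore some regular group has

$$(X_gw)^\top\Gamma_g^{-1}X_gw+\|e_gw\|^2+\|e_g\hat A^{1/2}\|_F^2\le C/M.$$

For this group solve $F_g^\top z=x$. Then $\|z\|\le C\sqrt M$ and $X_g^\top z=\Lambda x+e_g^\top z$. Consequently

$$z^\top X_gw\ge\|\Pi\Lambda x\|-C,\qquad z^\top\Gamma_gz\le CM\big(1+\|\hat A^{1/2}\Lambda x\|^2\big).$$

Cauchy–Schwarz in the inner product defined by $\Gamma_g$ now gives

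$$\|\Pi\Lambda x\|\le C\big(1+\|\hat A^{1/2}\Lambda x\|\big).$$

The constant does not depend on $x$, so Step 1 proves the claim.

**Step 5: Extraction of $W_0$.** Write $J=J_3$ and $A=\hat A$. By construction $\sigma_K(X_JW_0)=\sigma_K(X_JA^{1/2})$. Weyl's inequality, used twice, gives

$$\|F_J\|\,\sigma_K(\Lambda^\top W_0)\ge\sigma_K(F_J)\,\sigma_K(A^{1/2}\Lambda)-2\|e_JA^{1/2}\|. \tag{10}$$

The matrix $A$ is known at the start of $J$ and has trace at most one. By Lemma C.1(a), $\|F_J\|$ and $\|e_JA^{1/2}\|_F$ are $O_p(\sqrt h)$. By Lemma C.2 with $Q=0$, $\sigma_K(F_J)\ge c\sqrt h$ with probability tending to one. Step 4 completes the proof for the general pilot.

For the simple estimator, (10) holds with $J=I_0$ and $A=I_N$. Lemma C.1(b) and (c) give

$$\|e_J\|^2\le\|e_J^\top e_J\|_F=O_p(\sqrt N+N/\sqrt M)=o_p(\theta),$$

and the same conclusion follows. ∎

## E Estimation of the Loadings and Factors

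**Proof of Theorem 1.** By Lemma B.1, it suffices to treat an arbitrary admissible tuning, assuming (5) for part 2. Put $h_m=|I_m|/M\asymp2^mh$. Condition (3) implies $Mh\to\infty$ and $\theta^2h\to\infty$, so

$$L=O(\log\min(\theta,M)). \tag{11}$$

**Step 1: The instruments.** We construct decreasing events $\Omega_m$ and matrices $Q_m$, both known at the end of $I_m$. On $\Omega_m$ they satisfy $\Lambda^\top Q_m=I_K$ and $\|Q_m\|\le1$. For $m<L$, $Q_m$ also has the same column space as $W_m$ there.

Start with $\Omega_0=\{\sigma_K(\Lambda^\top W_0)\ge1\}$ and $Q_0=W_0(\Lambda^\top W_0)^{-1}\mathbb 1_{\Omega_0}$. For $m\ge1$, apply Lemma C.2 on $I_m$ with $Q=Q_{m-1}$, obtaining $P_m,S_m,R_m,\mathcal E_m,E_m$. Define

$$\Omega_m=\Omega_{m-1}\cap\mathcal E_m\cap\{\|U^\top E_m\|\le\sqrt\theta/2\}\cap\{\|E_m\|\le\theta/4\}.$$

On $\Omega_m$ we have $P_m=X_{I_m}Q_{m-1}$. Thus $X_{I_m}^\top X_{I_m}W_{m-1}$ has the column space of $\Lambda+E_m$. On this event set $Q_m=(\Lambda+E_m)(\Lambda^\top(\Lambda+E_m))^{-1}$. Direct multiplication gives

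$$Q_mD=U+B_m,\qquad B_m=(I_N-UU^\top)E_mD^{-1}(I_K+U^\top E_mD^{-1})^{-1}. \tag{12}$$

Off $\Omega_m$ set $Q_m=B_m=0$. Then

$$\|B_m\|\le2\|E_m\|/\sqrt\theta,\qquad \|Q_m\|\le(1+\|B_m\|)/\sqrt\theta\le1\quad(\theta\ge4),$$

which completes the construction. Proposition D.1, Lemma C.2 and Markov's inequality yield

$$\mathbb P(\Omega_L^c)\le o(1)+C\sum_{m=1}^L\Big(\frac1{Mh_m}+\frac1{\sqrt\theta}+\frac{\zeta}{\theta h_m}\Big)\to0$$

by (3) and (11). From (7),

$$\mathbb E\|B_m\|^2\le C\zeta/h_m,\qquad 1\le m\le L. \tag{13}$$

In particular $\|Q_{L-2}\|$ and $\|Q_{L-1}\|$ are $O_p(\theta^{-1/2})$. All identities below hold on $\Omega_L$.

**Step 2: The loadings.** The matrix $\hat O=\hat P(\hat P^\top\hat P)^{-1/2}$ is an orthonormal basis of the column space of $P_L$. Therefore

$$\hat\Lambda=(\Lambda+E_L)H,\qquad \|H\|\le\|F_{I_L}\|,\qquad H^{-1}=\hat O^\top P_LS_L^{-1}. \tag{14}$$

So $H$ and $H^{-1}$ are $O_p(1)$. Put $\tau=\theta^{-1/2}+M^{-1/2}$. Bound (8), with $v$ the $i$th coordinate vector, gives $\hat\Lambda_i-H^\top\Lambda_i=O_p(\tau)$.

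**Step 3: Decomposition of the factor error.** For $1\le k\le L-1$ put

$$T_k=Q_k^\top E_L,\qquad \rho_k=\|(U+B_k)^\top E_L\|.$$

Both $Q_k$ and $B_k$ are known at the start of $I_L$. Applying (8) to their columns and using (13), we obtain

$$\sum_k\|T_k\|=O_p(\tau L),\qquad \sum_k\sqrt{h_k}\,\rho_k=O_p\big(\tau(1+L\sqrt\zeta)\big)=O_p(\tau\sqrt L). \tag{15}$$

By (11), $\tau L\to0$, so we may assume that all $\|T_k\|\le1/2$.

If $\hat F_j$ uses the instrument $W_k$, then (1) and (14) give $H\hat F_j=(I_K+T_k)^{-1}Q_k^\top X_j$. By (12), $Q_k^\top X_j=F_j^*+D^{-1}B_k^\top e_j$. Hence

$$D(H\hat F_j-F_j^*)=B_k^\top e_j-(U+B_k)^\top E_L(I_K+T_k)^{-1}Q_k^\top X_j. \tag{16}$$

Since $\sqrt\theta\|x\|\le\|Dx\|$, it suffices to bound partial sums of (16).

**Step 4: The blocks $I_2,\dots,I_L$.** Partial sums of the first term in (16) are values of a stochastic integral with predictable integrand. By Doob's inequality, Cauchy–Schwarz for the drift and (13), their maximum has second moment at most

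$$C\sum_{m=2}^Lh_m\mathbb E\|B_{m-1}\|^2\le C\zeta L\to0.$$

Let $\chi_m$ be the largest norm of a partial sum of $Q_{m-1}^\top X_j$ within $I_m$. Lemma C.1(a) gives $\mathbb E\chi_m^2\le Ch_m$, so $\max_m\chi_m/\sqrt{h_m}=O_p(\sqrt L)$. By (15), all partial sums of the second term are bounded by

$$2\sum_{m=2}^L\rho_{m-1}\chi_m=O_p(\tau L)=o_p(1).$$

**Step 5: The first two blocks.** In version B, Lemma C.1(a) and (4) give

$$\sqrt\theta\sup_{t\le2h}\|F^*(t)\|=O_p(\sqrt{\theta h})=o_p(1).$$

In version A, write $v^\perp=(I_N-UU^\top)v$. By (12) and the definition of $E_{L-1}$,

$$\|B_{L-1}^\top v\|\le C\theta^{-1/2}\big(\|[e,e]_{I_{L-1}}Q_{L-2}\|\,\|v\|+\|R_{L-1}^\top v^\perp\|\big). \tag{17}$$

By Lemma C.1(c), $\|[e,e]_{I_{L-1}}Q_{L-2}\|=O_p(\theta^{-1/2})$. For $j\le n_1$, the vector $e(t_j)$ is known at the start of $I_{L-1}$, and $\mathbb E\max_{j\le n_1}\|e(t_j)\|^2\le CNh$. Thus (6) and (4) give, for deterministic $j\le n_1$,

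$$\|B_{L-1}^\top e(t_j)\|=O_p\big(\sqrt{Nh}/\theta+\sqrt{\kappa h}\big)=o_p(1). \tag{18}$$

For the maximum over $j$ we use the Rademacher–Menshov decomposition. Each set $\{1,\dots,j\}$ is a disjoint union of at most $1+\log_2M$ dyadic intervals. Summing over all dyadic intervals $J\subset\{1,\dots,n_1\}$, we get from (6)

$$\mathbb E\max_{j\le n_1}\|R_{L-1}^\top e(t_j)^\perp\|^2\le\frac{C\log M}{M}\sum_J\mathbb E\Big\|\sum_{i\in J}e_i\Big\|^2\le\frac{CNh\log^2M}M,$$

where $e_i$ denotes the $i$th increment. Under (5), the left side of (18) therefore vanishes uniformly in $j\le n_1$.

The partial sum of the second term in (16) is at most

$$2\rho_{L-1}\|F^*(t_j)+D^{-1}B_{L-1}^\top e(t_j)\|,$$

and $\rho_{L-1}=o_p(1)$ by (15). Together with Step 4, this proves parts 1 and 2.

**Step 6: The increments.** Whenever (1) is used,

$$H\hat F_j-F_j=(I_K+T_k)^{-1}\big(D^{-1}(U+B_k)^\top e_j-T_kF_j\big).$$

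The sums $\sum_j\|F_j\|^2$ and $\sum_j\|U^\top e_j\|^2$ are $O_p(1)$. The sum of $\|B_k^\top e_j\|^2$ over $j>n_1$ is $O_p(\zeta L)$ by (13). In version A, its sum over $j\le n_1$ is $O_p(Nh/\theta^2+\kappa h)$ by (17) and (6). In version B, the omitted increments contribute $\sum_{j\le n_1}\|F_j\|^2=O_p(h)=o_p(1)$. With (15), this proves part 3. ∎

**Unknown strength.** Suppose $\theta/\theta^*\to\infty$, and run the procedure once with $L=3$ and the general pilot. Condition (3) holds, and Steps 1 and 2 use nothing else. Since $\|E_L\|^2=O_p(1+N/M)=o_p(\theta)$, (14) shows that $\hat\theta=\lambda_{\min}(\hat\Lambda^\top\hat\Lambda)$ satisfies $\log(\hat\theta/\theta)=O_p(1)$.

Now use $\hat\theta$ in the default tuning. On $\{|\log(\hat\theta/\theta)|\le R\}$ this changes $L$ by a bounded amount. It changes the version only if $\theta^3\asymp N$, when both versions are admissible. So with probability arbitrarily close to one, the selected tuning is one of finitely many deterministic admissible tunings. These satisfy (5) under the conditions of part 2. A union bound shows that Theorem 1 continues to hold.

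## F Asymptotic Distribution

**Proof of Theorem 2.** We use the following case of Theorem IX.7.3 in Jacod and Shiryaev (2003). Let $Z_N$ be square integrable martingales starting at zero on a fixed filtered space. Suppose that the two displayed conditions of Assumption 2 hold with $\Phi$ continuous, and that $\langle Z_N,Y\rangle_t\xrightarrow{p}0$ for every $t$ and every bounded martingale $Y$. Then $Z_N$ converges stably, as a process, to the process $Z$ of Theorem 2.

Here $\Phi$ has a continuous version because the brackets $\langle Z_N\rangle$ are uniformly Lipschitz. To check orthogonality, put $\gamma_i=\langle e_i,Y\rangle_t$ for the $i$th residual. For every finitely supported $v$, the Kunita–Watanabe inequality gives

$$(v^\top\gamma)^2\le C\|v\|^2\langle Y\rangle_t.$$

Hence $\gamma$ is almost surely square summable. The columns of $\Lambda/\sqrt\theta$ have bounded norm and tend to zero coordinatewise, so they tend to zero weakly. Therefore $\langle Z_N,Y\rangle_t\to0$ almost surely.

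Finally, $\sqrt\theta(F^*-F)=(\Lambda^\top\Lambda/\theta)^{-1}Z_N$. The limit is continuous, so evaluating at $\lfloor Mt\rfloor/M$ does not change it. Theorem 1 transfers the limit to $H\hat F$. ∎

**Proof of Proposition 1.** In this proof $X$, $F$ and $e$ are the increment matrices with $M$ rows. The increments of $\check F$ are proportional to the leading unit eigenvector $u$, with eigenvalue $\mu$, of

$$XX^\top/N=FF^\top+F\bar e^\top+\bar eF^\top+\Sigma+R.$$

Here $\bar e=e\Lambda/N$, $\Sigma=\mathbb E[ee^\top]/N$ and $R=ee^\top/N-\Sigma$. The matrix $\Sigma$ is diagonal, with entries $k/M$ on half $k=1,2$ of the sample. The entries of $R$ are centered, have variance $O(N^{-1}M^{-2})$ and are uncorrelated within each row.

Let $\iota_k$ be the indicator vector of half $k$. Then $\|\bar e\|$, $\|R\|_F$, $\iota_k^\top\bar e$ and $\|R\iota_k\|$ are all $O_p(N^{-1/2})$. So $\mu\to1$, and $b=(F+\bar e)^\top u$ satisfies $|b|\to1$, in probability.

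With $x_k=\iota_k^\top F$ and $y_k=\iota_k^\top u$, the eigenvalue equation gives

$$(\mu-k/M)\,y_k=bx_k+O_p(N^{-1/2}).$$

Hence $\|y\|=O_p(1)$ and $M|\det(x,y)|=|x_1x_2|+o_p(1)$. Since $x\sim N(0,I_2/2)$ and $\sqrt N/M\to\infty$, the distance from $x$ to the line $\mathbb Ry$, multiplied by $\sqrt N$, diverges in probability. ∎

## G The Lower Bound

**Proof of Theorem 3.** The block notation is redefined in this appendix. Put

$$L=\max\big\{1,\ \lfloor\log_2\min\{M/\theta,\ \theta/\kappa\}\rfloor\big\}.$$

Since $N/M=\kappa\theta$ and $M^2/N=M/(\kappa\theta)$, we have $\ell\le C(L+|\log\kappa|)$. In both parts of the theorem $\theta^*\to\infty$, so $N/M\to\infty$ and $\theta^*/\theta\asymp\kappa\ell$. It follows that $\kappa L$ is bounded away from zero in part 1 and diverges in part 2.

Fix $r>0$ with $r^2\le\kappa L$ eventually. In part 2, $r$ is arbitrary. As $\theta/N=1/(\kappa M)\le L/(r^2M)$, we have

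$$\epsilon:=N^{-1/2}+\theta/N\to0.$$

**Step 1: A family of models.** Let $n_0=0$ and $n_m=\lfloor2^{m-L-1}M\rfloor$ for $1\le m\le L+1$. Put $I_m=\{n_{m-1}+1,\dots,n_m\}$ and $h_m=|I_m|/M\asymp2^{m-L}$. Note that $n_L/M=t_\circ$.

Let $\beta$ and $\varepsilon$ be independent standard Brownian motions of dimensions $1$ and $N$. Given parameters $\Lambda\in\mathbb R^N$ and $\xi\in\mathbb R^{L-1}$, let

$$dX=\lambda_m\,d\beta+d\varepsilon\quad\text{on block }m,\qquad y_m=h_m^{-1/2}\sum_{j\in I_m}X_j,$$

where

$$\lambda_1=\Lambda,\qquad\lambda_{m+1}=\lambda_m+\xi_m\frac{y_m}{\|y_m\|}\quad(m<L),\qquad\lambda_{L+1}=\lambda_L.$$

This is a factor model with the *constant* loading vector $\Lambda$. To see this, put $\delta=\lambda_m-\Lambda$ on block $m$, which is predictable, and define

$$dF=\frac{d\beta-\delta^\top d\varepsilon}{1+\|\delta\|^2},\qquad e=X-\Lambda F.$$

Then $d\langle F\rangle=(1+\|\delta\|^2)^{-1}dt$ and $d\langle X,F\rangle=\Lambda\,d\langle F\rangle$, so $[F,e]=0$. Moreover

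$$G=I_N+\lambda_m\lambda_m^\top-\frac{\Lambda\Lambda^\top}{1+\|\delta\|^2},\qquad\|G\|\le(1+\|\Lambda\|\|\delta\|)^2+\|\delta\|^2.$$

We have $\|\delta\|\le\bar\xi:=\sum_m|\xi_m|$. So the model belongs to $\mathcal P$, for large $\theta$ and $C_0\ge C(1+C_2^2)$, whenever

$$\theta/2\le\|\Lambda\|^2\le2\theta,\qquad \bar\xi\le C_2/\sqrt\theta. \tag{19}$$

**Step 2: A prior.** Let $\Lambda\sim N(0,\theta I_N/N)$ and $\xi_m\sim N(0,1/|I_m|)$ be independent of each other and of $(\beta,\varepsilon)$. Below, $O(\cdot)$ for a random variable is a bound in each fixed $L^p$, with a constant depending only on $p$.

If $L\ge2$ then $|I_1|\gtrsim\theta$, and if $L=1$ then $\bar\xi=0$. In both cases $\bar\xi=O(\theta^{-1/2})$. Thus (19) fails with probability at most $C/C_2+o(1)$.

Write $y_m=Z_m+z_m\lambda_m$, where $Z_m$ and $z_m$ are the standardized block sums of $\varepsilon$ and $\beta$. Gaussian moments and $\|\lambda_m-\Lambda\|\le\bar\xi$ give

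$$Z_l^\top Z_m=N\mathbb 1_{l=m}+O(\sqrt N),\quad Z_l^\top\lambda_m=O(\sqrt\theta+\sqrt N),\quad\lambda_l^\top\lambda_m=\theta+O(1+\theta/\sqrt N).$$

Consequently

$$y_l^\top y_m=N(\mathbb 1_{l=m}+O(\epsilon)),\quad y_l^\top Z_m=N(\mathbb 1_{l=m}+O(\epsilon)),\quad y_l^\top\lambda_m=O(N\epsilon). \tag{20}$$

The vector $w=((X_j),(\beta_j),\Lambda,\xi)$ has a density $f$. Up to an additive constant,

$$-2\log f=M\sum_m\sum_{j\in I_m}\big(\|X_j-\lambda_m\beta_j\|^2+\beta_j^2\big)+\frac N\theta\|\Lambda\|^2+\sum_{m<L}|I_m|\xi_m^2.$$

**Step 3: A shift that leaves the data unchanged.** Put $\tau=r/(L\sqrt\theta)$ and, for $m\le L$,

$$\tau_m=\frac\tau{\sqrt{h_m}},\qquad \alpha_m=\frac{\theta\tau_m\|y_m\|}N,\qquad a_m=\frac\theta N\sum_{l=m}^L\tau_ly_l.$$

Set $a_{L+1}=a_L$. Let $\Psi_\pm$ be the map

$$\Lambda\mapsto\Lambda\pm a_1,\qquad\xi_m\mapsto\xi_m\mp\alpha_m,\qquad\beta_j\mapsto\beta_j\pm\tau/|I_m|\quad(j\in I_m,\ m\le L),$$

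which fixes all other coordinates of $w$. It sends $\lambda_m$ to $\lambda_m\pm a_m$. For fixed data it is a translation, so it preserves Lebesgue measure.

Define $\Theta=2\log f(w)-\log f(\Psi_+w)-\log f(\Psi_-w)$. Expanding the squares gives $\Theta=\Theta_1+\Theta_2+\Theta_3$, where

$$\begin{aligned}
\Theta_1&=\sum_{m\le L}\tau_m^2\|\lambda_m\|^2-2\sum_{m\le L}\tau_ma_m^\top Z_m+\frac N\theta\|a_1\|^2,\\
\Theta_2&=\sum_{m\le L}\big(\tau_m^2(1+\|a_m\|^2)+2\tau_mz_ma_m^\top\lambda_m\big),\\
\Theta_3&=M\sum_{m\le L+1}\|a_m\|^2\sum_{j\in I_m}\beta_j^2+\sum_{m<L}|I_m|\alpha_m^2 .
\end{aligned}$$

**Step 4: $\mathbb E|\Theta|$ is eventually bounded by an absolute constant.** Let $A=\theta\tau_1^2\asymp r^22^L/L^2$. If $L=1$, then $A\asymp r^2$. If $L\ge2$, then

$$A\le C\kappa2^L\le C\min\{\theta,N/\theta^2\}\le CN^{1/3}.$$

In both cases $A\epsilon\to0$, $A^2/N\to0$ and eventually $A/\theta\le C$.

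The $\tau_m$ decay geometrically. By Step 2, the leading parts of the three terms of $\Theta_1$ are $\theta\sum_m\tau_m^2$ multiplied by $1$, $-2$ and $1$. They cancel and leave $\Theta_1=O(A\epsilon+A/\theta)$.

By (20), $\|a_m\|$ and $\alpha_m$ are $O(\theta\tau_m/\sqrt N)$, and $a_m^\top\lambda_m=O(\theta\tau_m\epsilon)$. Hence

$$\Theta_2=O(A/\theta+A^2/N+A\epsilon),\qquad\Theta_3=O\Big(\frac{LM\theta^2\tau^2}{N}\Big)=O\Big(\frac{r^2}{\kappa L}\Big)=O(1).$$

So there is an absolute constant $C_1$ with $\mathbb P(\Theta\le C_1)\ge3/4$ eventually. On that event,

$$\max_\pm f(\Psi_\pm w)\ge\exp(-C_1/2)f(w). \tag{21}$$

**Step 5: The shift moves the oracle.** Let

$$x(w)=\theta^{-1}\big(\Lambda^\top X(t_\circ),\ \Lambda^\top(X(1)-X(t_\circ))\big).$$

Since $\Lambda^\top y_m/\theta=z_m+O(\theta^{-1/2}+N^{-1/2})$, the vector $x$ converges in law to $N(0,I_2/2)$. By (20) and $\tau_m\sqrt{h_m}=\tau$,

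$$x(\Psi_\pm w)-x(w)=\pm(L\tau,0)+O(\tau_1\epsilon)=\theta^{-1/2}\big(\pm(r,0)+o_p(1)\big).$$

Given an estimator, take the line through the origin spanned by $(\check F(t_\circ),\check F(1)-\check F(t_\circ))$. Use a fixed line if this vector is zero. The line depends only on the data. Let $\mathcal S$ be the set of $w$ for which $x(w)$ lies within distance $r/(10\sqrt\theta)$ of it.

Two vectors $x,x'$ within distance $\rho$ of one line through the origin satisfy $|\det(x,x')|\le\rho(\|x\|+\|x'\|)$. So if $w\in\mathcal S$ and $\Psi_\pm w\in\mathcal S$ for either sign, then $|x_2|\le\|x\|/5+o_p(1)$. This event has limiting probability $(2/\pi)\arcsin(1/5)<1/4$.

Thus, eventually, with probability at least $1/2$ both (21) holds and $w\in\mathcal S$ forces $\Psi_+w,\Psi_-w\notin\mathcal S$. Integrating over this event gives

$$\frac12\le\mathbb P(\mathcal S^c)+\exp(C_1/2)\sum_\pm\int\mathbb 1_{\mathcal S^c}(\Psi_\pm w)f(\Psi_\pm w)\,dw=\big(1+2\exp(C_1/2)\big)\mathbb P(\mathcal S^c).$$

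Hence $\mathbb P(\mathcal S^c)\ge3c$ for an absolute constant $c>0$.

**Step 6: Conclusion.** Choose the absolute constant $C_2$ so that (19) eventually fails with prior probability at most $c$. Then some parameter value satisfying (19) gives $\mathcal S^c$ probability at least $2c$.

For that value, $x$ is the vector of the two oracle increments multiplied by $\|\Lambda\|^2/\theta\le2$. Therefore, on $\mathcal S^c$,

$$\sqrt\theta\inf_H\max_{t\in\{t_\circ,1\}}|H\check F(t)-F^*(t)|>r/50.$$

This proves part 1. In part 2, $r$ is arbitrary and $\theta\,\mathbb E|F^*(t)-F(t)|^2\le2C_0$ throughout $\mathcal P$. For $r$ large enough, replacing $F^*$ by $F$ costs at most $c$ in probability. ∎
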